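# A short convergence proof for an interior point method in parabolic optimal control with regularized state constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear-quadratic parabolic control problem with Lavrentiev-regularized state constraints is considered, in any space dimension and for a fixed regularization parameter. We give a short proof of the theorem of Prüfert and Tröltzsch that the short step primal interior point method with exact Newton steps converges linearly in $L^\infty$, provided it starts near the central path and reduces the barrier parameter slowly enough. The proof rests on one contraction lemma and the identity $(1-s)(1+s)=1-s^2$. As in the original theorem, the admissible parameters are expressed through a stability constant of the Newton systems. An example shows that the explicit value given for this constant in the original preprint has to be replaced.

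**Keywords** Parabolic optimal control, mixed control-state constraints, interior point method, contraction principle.

**AMS-Subjclass** 49M15, 49M37, 90C51

## 1. Introduction

In this paper, we simplify the convergence analysis of Prüfert and Tröltzsch [9] for a primal interior point method in function space. The method multiplies the barrier parameter by a fixed $\sigma<1$ and then takes one Newton step. Their main result, Theorem 6.9, states that the $L^\infty$-error of the $k$-th iterate is at most $c\,\sigma^{k/2}$, if $\sigma$ is close to one and the initial function is close to the central path. All references to [9] are to its preprint version.

The proof in [9] adapts the elliptic analysis of Prüfert, Tröltzsch and Weiser [10], which builds on Weiser [15]. It constructs the central path by auxiliary problems with tightened bounds and estimates the derivative of the path. It then compares the scaled norms at different points of the path by Gronwall's lemma, proves an affine invariant Lipschitz condition, and applies a refined Newton–Mysovskii theorem.

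Other function space results concern different algorithms. We mention the control reduced method of Weiser, Gänzler and Schiela [16] and Schiela and Weiser [13], the primal-dual method of Ulbrich and Ulbrich [14], and the proximal method of Azmi and De Marchi [1].

Our proof needs none of the steps just listed. It has two parts.

First, a gradient step for the reduced objective is a contraction in a norm of the form $\|\cdot\|_{L^\infty}+c\,\|\cdot\|_{L^2}$. This single fact gives the existence of the central path, an $L^\infty$-error bound for approximately complementary points, and the stability of the Newton systems.

Second, a scalar identity bounds each Newton step by the preceding one and shows that every new iterate is approximately complementary. The central path enters only through the hypothesis on the initial function. Apart from textbook facts, we quote only the standard existence and boundedness theorem for linear parabolic equations.

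The individual devices have precedents. The change of variables comes from Meyer, Rösch and Tröltzsch [6]. The splitting of the Hessian and the form of the stability estimate are taken from [9]. In Hilbert space, the contraction argument is that of Lions and Stampacchia [5]. Combining two norms to obtain a contraction is familiar from ergodic theory, cf. Hairer and Mattingly [3]. Error bounds by the projection residual go back to Pang [7]. The scalar identity is used in the analysis of primal Newton steps for linear programming by Roos and Vial [12], and measuring a step in a local norm at the current iterate is standard, cf. Nesterov and Nemirovskii [8]. Our contribution is to combine these devices in $L^\infty$.

One point in the statement of the theorem needs correction. Its parameter range is given in terms of the constant $c_\phi$ of a stability estimate, for which [9, Lemma 6.3] states an explicit value. With that value, the algorithm can break down after one step. We prove that a finite stability constant exists in every dimension. We then prove the theorem for every such constant, on a parameter range containing that of [9].

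Sections 2 and 3 introduce the problem and its reduced form. Section 4 contains the contraction lemma and Section 5 the convergence theorem. Section 6, which is not part of the proof, gives the example concerning $c_\phi$.

## 2. Problem setting

Problem (P) is to minimize
$$\frac12\|y(T)-y_d\|_{L^2(\Omega)}^2+\frac\kappa2\|u\|_{L^2(Q)}^2 \tag{1}$$
over $u\in L^2(Q)$, subject to
$$y_t-\nabla\cdot(A\nabla y)+c_0y=u\ \text{ in }Q,\qquad \partial_ny+\alpha y=0\ \text{ on }\Sigma,\qquad y(0)=0, \tag{2}$$
and
$$y_a\le y+\varepsilon u\le y_b\quad\text{a.e. in }Q. \tag{3}$$

Here $\Omega\subset\mathbb R^N$, $N\ge1$, is a bounded $C^{1,1}$-domain, $Q=\Omega\times(0,T)$ and $\Sigma=\partial\Omega\times(0,T)$. The matrix $A(x)$ is symmetric and uniformly elliptic with Hölder continuous first derivatives, and $\partial_n$ is the conormal derivative. We assume $c_0\in L^\infty(Q)$, $\alpha\in L^\infty(\Sigma)$, $y_d\in L^\infty(\Omega)$, and $y_a,y_b\in C(\bar Q)$ with $y_a<y_b$ on $\bar Q$. The numbers $\kappa>0$ and $\varepsilon\neq0$ are fixed, and
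$$\lambda:=\kappa/\varepsilon^2 .$$

**Notations.** We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(Q)$, and $\|\cdot\|_p$ for other $L^p$-norms. Inequalities between functions hold almost everywhere. A function is identified with the associated multiplication operator. We put
$$a(w)=w-y_a,\qquad b(w)=y_b-w,$$
and call $w\in L^\infty(Q)$ *interior* if both functions are bounded below by a positive constant.

## 3. The parabolic equation and the reduced problem

We use the following classical result, see [4, 2, 11].

**Theorem 3.1.** *Let $c_1\in L^\infty(Q)$. For $f\in L^2(Q)$ and $y_0\in L^2(\Omega)$, the problem*
$$y_t-\nabla\cdot(A\nabla y)+c_1y=f,\qquad \partial_ny+\alpha y=0,\qquad y(0)=y_0$$
*has a unique weak solution, and $(f,y_0)\mapsto y$ is continuous with values in $C([0,T];L^2(\Omega))$. If in addition $f\in L^r(Q)$ with $r>N/2+1$ and $y_0\in C(\bar\Omega)$, then $y\in C(\bar Q)$ and*
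$$\|y\|_\infty\le c\,(\|f\|_r+\|y_0\|_\infty), \tag{4}$$
*where $c$ is independent of $f$ and $y_0$.*

Estimate (4) extends to $y_0\in L^\infty(\Omega)$: approximate $y_0$ in $L^2(\Omega)$ by continuous functions bounded by $\|y_0\|_\infty$.

Let $Gu$ be the solution of (2). Let $Rw$ be the solution in Theorem 3.1 for $c_1=c_0+1/\varepsilon$, $f=w/\varepsilon$ and $y_0=0$, and set $R_Tw=(Rw)(T)$. If $w=y+\varepsilon u$, then $y=Gu$ is equivalent to $y=Rw$. Hence $G+\varepsilon I$ has the bounded inverse $D=(I-R)/\varepsilon$ in $L^2(Q)$. In the variable $w$, problem (P) reads
$$\min_{y_a\le w\le y_b}F(w),\qquad F(w)=\frac12\|R_Tw-y_d\|_{L^2(\Omega)}^2+\frac\kappa2\|Dw\|^2. \tag{5}$$
The gradient is $F'(w)=Mw-R_T^*y_d$, where
$$M=R_T^*R_T+\kappa D^*D=\lambda I+K,\qquad K=R_T^*R_T+\lambda(R^*R-R-R^*). \tag{6}$$

**Lemma 3.2.** *The bounded self-adjoint operator $M$ satisfies $(Mv,v)\ge m\|v\|^2$ for some $m>0$. If $r\ge2$ and $r>N/2+1$, then $K$ is bounded from $L^r(Q)$ to $L^\infty(Q)$. Moreover, $F'$ maps $L^\infty(Q)$ into itself.*

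*Proof.* We have $(Mv,v)\ge\kappa\|Dv\|^2\ge\kappa\|G+\varepsilon I\|^{-2}\|v\|^2$.

Integration by parts gives $R^*f+R_T^*p_T=p/\varepsilon$, where
$$-p_t-\nabla\cdot(A\nabla p)+(c_0+1/\varepsilon)p=f,\qquad\partial_np+\alpha p=0,\qquad p(T)=p_T.$$
Apply (4) forward and backward in time. It shows that $R$, $R_T$ and $R^*$ are bounded from $L^r$ to $L^\infty$, and that $R_T^*$ is bounded from $L^\infty(\Omega)$ to $L^\infty(Q)$. The remaining claims follow from (6) and $y_d\in L^\infty(\Omega)$. □

In particular, $F$ is strongly convex, so (5) has a unique solution $\bar w$. Sections 4 and 5 use no property of the parabolic equation beyond Lemma 3.2.

## 4. The central path

For $y_a<w<y_b$, define
$$B(w)=\frac1{b(w)}-\frac1{a(w)},\qquad h(w)=\Big(\frac1{a(w)^2}+\frac1{b(w)^2}\Big)^{1/2}.$$
Then $B$ and $h^2$ are the first two pointwise derivatives of $-\ln a-\ln b$, and $|B|\le h$. Let $\mu>0$. At an interior $w$, the gradient and Hessian of the barrier functional $F(w)-\mu\iint_Q(\ln a(w)+\ln b(w))\,dx\,dt$ are
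$$H(w;\mu)=F'(w)+\mu B(w),\qquad \partial_wH(w;\mu)=M+\mu h(w)^2. \tag{7}$$

### 4.1. A contraction

Fix $\gamma>0$ with $\gamma\lambda\le1$ and $\gamma\|M\|_{L^2\to L^2}\le1$, and put $E=I-\gamma M$.

**Lemma 4.1.** *There is a constant $C$ such that every map $\Phi:L^\infty(Q)\to L^\infty(Q)$ satisfying the pointwise inequality*
$$|\Phi(v)-\Phi(w)|\le|E(v-w)|\qquad\text{for all }v,w\in L^\infty(Q) \tag{8}$$
*has a unique fixed point $w^*$, and*
$$\|w-w^*\|_\infty\le C\,\|w-\Phi(w)\|_\infty\qquad\text{for all }w\in L^\infty(Q). \tag{9}$$

*Proof.* Take $r=N+2$. By Lemma 3.2 and Young's inequality, there is $\beta>0$ with
$$\|Kv\|_\infty\le c\|v\|_r\le c\|v\|_\infty^{1-2/r}\|v\|^{2/r}\le\frac\lambda2\|v\|_\infty+\beta\|v\|.$$
We have $E=(1-\gamma\lambda)I-\gamma K$, and $0\le E\le(1-\gamma m)I$ as a self-adjoint operator in $L^2(Q)$. Therefore
$$\|Ev\|_\infty\le\Big(1-\frac{\gamma\lambda}2\Big)\|v\|_\infty+\gamma\beta\|v\|,\qquad\|Ev\|\le(1-\gamma m)\|v\|.$$
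Define $\|v\|_*=\|v\|_\infty+(2\beta/m)\|v\|$, an equivalent norm on $L^\infty(Q)$. Adding $2\beta/m$ times the second inequality to the first gives
$$\|Ev\|_*\le(1-\delta)\|v\|_*,\qquad\delta=\frac\gamma2\min\{\lambda,m\}.$$
The norm $\|v\|_*$ is monotone in $|v|$, so (8) makes $\Phi$ a contraction with the same factor. Banach's fixed point theorem yields $w^*$ and the bound $\|w-w^*\|_*\le\delta^{-1}\|w-\Phi(w)\|_*$. Thus (9) holds with $C=\delta^{-1}(1+2\beta|Q|^{1/2}/m)$. □

Note that (8) holds whenever $\Phi$ is the gradient step $w\mapsto w-\gamma F'(w)$ followed by a pointwise 1-Lipschitz map.

### 4.2. Existence and convergence

**Corollary 4.2.** *For every $\mu>0$ there is exactly one interior $w_\mu$ with $H(w_\mu;\mu)=0$.*

*Proof.* At each point of $\bar Q$, the function $s\mapsto s+\gamma\mu B(s)$ maps $(y_a,y_b)$ onto $\mathbb R$ and has derivative at least one. Its inverse $P$ is 1-Lipschitz and depends continuously on the point. By Lemma 4.1, the map $\Phi(w)=P(w-\gamma F'(w))$ has a unique fixed point.

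The fixed point equation means that $y_a<w<y_b$ and $\mu B(w)=-F'(w)$. In that case the difference of $1/a(w)$ and $1/b(w)$ is bounded. At each point, the smaller of the two is at most $2/\min_{\bar Q}(y_b-y_a)$. Hence both are bounded, and $w$ is interior. □

By strict convexity, $w_\mu$ is the unique minimizer of the barrier functional. Thus $\mu\mapsto w_\mu$ is the central path of [9].

**Corollary 4.3.** *If $\mu>0$, $w$ is interior, and*
$$-\frac\mu{b(w)}\le F'(w)\le\frac\mu{a(w)}, \tag{10}$$
*then $\|w-\bar w\|_\infty\le C\sqrt{\mu/\lambda}$. In particular, $\|w_\mu-\bar w\|_\infty\le C\sqrt{\mu/\lambda}$.*

*Proof.* Let $\Pi$ be the pointwise projection onto $[y_a,y_b]$, and let $\Phi(v)=\Pi(v-\gamma F'(v))$. The optimality condition for (5) is $\Phi(\bar w)=\bar w$. Where $F'(w)\ge0$, we have
$$|w-\Phi(w)|=\min\{a(w),\gamma F'(w)\}\le\sqrt{\gamma\,a(w)F'(w)}\le\sqrt{\gamma\mu}.$$
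Where $F'(w)<0$, the same holds with $b(w)$ and $-F'(w)$. Now use (9) and $\gamma\le1/\lambda$. Finally, $w_\mu$ satisfies (10) because $F'(w_\mu)=-\mu B(w_\mu)$. □

## 5. The short step algorithm

We study Algorithm 1 of [9], with the stopping test omitted.

**Algorithm 1.** *Choose $\mu_0>0$, $0<\sigma<1$ and an interior $w^0$. For $k=0,1,2,\dots$, set*
$$\mu_{k+1}=\sigma\mu_k,\qquad w^{k+1}=w^k-\partial_wH(w^k;\mu_{k+1})^{-1}H(w^k;\mu_{k+1}).$$

Let $B_w(z)=B(w)+h(w)^2(z-w)$ be the linearization of $B$ at $w$. Since $F'$ is affine, the Newton step is equivalent to
$$F'(w^{k+1})+\mu_{k+1}B_{w^k}(w^{k+1})=0. \tag{11}$$
As in [9], the initial distance to the central path is measured in the norm
$$\|v\|_\mu=\|\phi(\mu)v\|_\infty,\qquad\phi(\mu)=\big(\lambda+\mu h(w_\mu)^2\big)^{1/2}.$$

### 5.1. Scaled estimates

**Lemma 5.1.** *There is a constant $c_\phi\ge1$ such that, for every $\phi\in L^\infty(Q)$ with $\phi\ge\sqrt\lambda$, the operator $K+\phi^2$ is bijective in $L^\infty(Q)$ and*
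$$\|\phi\,(K+\phi^2)^{-1}\eta\|_\infty\le c_\phi\,\|\eta/\phi\|_\infty\qquad\text{for all }\eta\in L^\infty(Q). \tag{12}$$
*One may take $c_\phi=1+C\lambda^{-1}\|K\|_{L^\infty\to L^\infty}$.*

*Proof.* Put $q=\phi^2-\lambda\ge0$. The equation $(K+\phi^2)v=\eta$ is equivalent to
$$v=\Phi(v):=\frac{Ev+\gamma\eta}{1+\gamma q},$$
and $\Phi$ satisfies (8). So there is a unique solution $v\in L^\infty(Q)$. Since $1+\gamma q\ge\gamma\phi^2$, estimate (9) at $w=0$ gives
$$\|v\|_\infty\le C\|\eta/\phi^2\|_\infty\le C\lambda^{-1/2}\|\eta/\phi\|_\infty.$$
The claim follows from $\phi v=\eta/\phi-(Kv)/\phi$. □

From now on, $c_\phi\ge1$ is *any* constant for which (12) holds for all these weights $\phi$.

For interior $w$ we have $\partial_wH(w;\mu)=K+\phi^2$ with $\phi=(\lambda+\mu h(w)^2)^{1/2}\ge\sqrt\mu\,h(w)$. Hence the Newton step from $w$ is defined. Moreover, for $v\in L^\infty(Q)$ and every number $\tau\ge0$, (12) gives
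$$|\partial_wH(w;\mu)v|\le\tau\mu\,h(w)\quad\Longrightarrow\quad h(w)|v|\le c_\phi\tau. \tag{13}$$

**Lemma 5.2.** *Let $w$ be interior and $h(w)|z-w|\le\rho$ for a number $\rho<1$. Then $z$ is interior, and*
$$(1-\rho)h(z)\le h(w)\le(1+\rho)h(z), \tag{14}$$
$$|B_w(z)-B(z)|\le\rho^2h(z), \tag{15}$$
$$-\frac1{a(z)}\le B_w(z)\le\frac1{b(z)}. \tag{16}$$

*Proof.* Put $s_a=(z-w)/a(w)$ and $s_b=(z-w)/b(w)$. Then $|s_a|,|s_b|\le\rho$, and
$$a(z)=(1+s_a)a(w),\qquad b(z)=(1-s_b)b(w).$$
So $z$ is interior and (14) holds. Furthermore,
$$B_w(z)=\frac{1+s_b}{b(w)}-\frac{1-s_a}{a(w)}=\frac{1-s_b^2}{b(z)}-\frac{1-s_a^2}{a(z)}.$$
This proves (16). It also shows that $B_w(z)-B(z)=s_a^2/a(z)-s_b^2/b(z)$. Both terms of this difference lie between $0$ and $\rho^2h(z)$, which gives (15). □

### 5.2. Linear convergence

**Theorem 5.3.** *Under the assumptions of Section 2, let $\mu_0>0$ and*
$$0<\theta\le\frac1{9c_\phi},\qquad1-\frac1{9c_\phi^2}\le\sigma<1. \tag{17}$$
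*If $\|w^0-w_{\mu_0}\|_{\mu_0}\le\theta\sqrt{\mu_0}$, then all iterates of Algorithm 1 are well defined and interior, and*
$$\|w^k-\bar w\|_\infty\le(C+\theta)\sqrt{\mu_0/\lambda}\;\sigma^{k/2},\qquad k=0,1,2,\dots$$

*Proof.* Put $\rho=1/(3c_\phi)$. Then $\theta\le\rho/3\le1/9$, $1-\sigma\le\rho^2$, and $\mu_k\le\frac98\mu_{k+1}$. We show by induction that
$$w^k\text{ is interior and }\ h(w^k)\,|w^{k+1}-w^k|\le\rho. \tag{18}$$

*The first step.* Let $z=w_{\mu_0}$. The hypothesis gives $h(z)|w^0-z|\le\theta$. By Lemma 5.2, $w^0$ is interior and $\frac89h(w^0)\le h(z)\le\frac{10}9h(w^0)$. In particular,
$$h(w^0)|z-w^0|\le\tfrac38\rho.$$
By (11) and $F'(z)=-\mu_0B(z)$,
$$\partial_wH(w^0;\mu_1)(z-w^1)=F'(z)+\mu_1B_{w^0}(z)=\mu_0\big(\sigma B_{w^0}(z)-B(z)\big).$$
By (15) and $|B|\le h$, the modulus of the right-hand side is at most
$$\mu_0\big(\tfrac9{64}\rho^2+1-\sigma\big)h(z)\le\tfrac98\cdot\tfrac{73}{64}\cdot\tfrac{10}9\,\rho^2\mu_1h(w^0)\le\tfrac32\rho^2\mu_1h(w^0).$$
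Now (13) gives $h(w^0)|z-w^1|\le\frac32c_\phi\rho^2=\frac12\rho$. The triangle inequality yields (18) for $k=0$.

*The induction step.* Let $k\ge1$ and assume (18) for $k-1$. By Lemma 5.2, $w^k$ is interior. By (11) and (15),
$$|H(w^k;\mu_{k+1})|=\mu_k\big|\sigma B(w^k)-B_{w^{k-1}}(w^k)\big|\le\mu_k(\rho^2+1-\sigma)h(w^k)\le\tfrac94\rho^2\mu_{k+1}h(w^k).$$
Hence (13) gives $h(w^k)|w^{k+1}-w^k|\le\frac94c_\phi\rho^2=\frac34\rho$. This proves (18).

*The error.* For $k\ge1$, we have $F'(w^k)=-\mu_kB_{w^{k-1}}(w^k)$. By (16), $w^k$ satisfies (10) with $\mu=\mu_k=\sigma^k\mu_0$. Corollary 4.3 therefore gives $\|w^k-\bar w\|_\infty\le C\sqrt{\mu_k/\lambda}$. For $k=0$, combine $\|w^0-z\|_\infty\le\theta\sqrt{\mu_0/\lambda}$ with Corollary 4.3 for $z$. □

**Remark 5.4.** Theorem 6.9 of [9] assumes
$$0<\theta<\frac1{32c_\phi},\qquad\Big(\frac{1+\theta}{1+4\theta/3}\Big)^{1/(2c_\phi)}<\sigma<1.$$
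The exponent $1/(\sqrt2\,c_\phi)$ also occurs in the proof there. With either exponent,
$$1-\sigma\le-\ln\sigma\le\frac1{c_\phi}\ln\Big(1+\frac\theta3\Big)<\frac1{96c_\phi^2}.$$
So (17) contains that whole range. As in [9], the factor in front of $\sigma^{k/2}$ is independent of $\sigma$.

## 6. An example concerning the stability constant

In [9, Lemma 6.3], $c_\phi$ is introduced as the constant in the stability estimate with the weights $\phi(\mu)$. Like our constant, it is independent of the weight. It is assigned the value
$$\hat c=1+\lambda^{-1}|Q|\,\|K\|_{L^2(Q)\to L^\infty(Q)}. \tag{19}$$
Theorem 3.1 guarantees that $\hat c$ is finite only for $N=1$. Moreover, the derivation of (19) takes $K$ to be positive definite, which it need not be. Theorem 5.3 applies with $\hat c$ whenever $\hat c$ is a valid constant in (12). The following example shows that this proviso cannot be dropped.

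**Proposition 6.1.** *There are data with $N=1$, and parameters $\theta,\sigma$ in the range of Remark 5.4 with $\hat c$ in place of $c_\phi$, such that Algorithm 1 started at $w^0=w_{\mu_0}$ produces an infeasible $w^1$ with $H(w^1;\mu_2)\notin L^\infty(Q)$.*

*Proof.* Take $\Omega=(0,\ell)$, $A=\ell^2$, $c_0=\alpha=y_d=0$, $T=\kappa=\mu_0=1$, and
$$\varepsilon=10^{-7},\qquad\theta=10^{-2},\qquad\sigma=1-10^{-4}.$$
The bounds will depend on $t$ only. The substitution $x=\ell\xi$ shows that the iterates do not depend on $\ell$, whereas $\hat c-1$ is proportional to $\sqrt\ell$. For small $\ell$ we thus have $\hat c\le2$. Then $\theta$ and $\sigma$ lie in the required range, since $\theta<1/64$ and $(303/304)^{1/4}<\sigma$. To compute $w^1$, we may take $\ell=1$.

Let $X$ be the space of continuous functions of $t$ alone. It is invariant under $K$. For $0\le q\in X$, the fixed point iteration of Lemma 5.1 therefore shows that $v_q:=(M+q)^{-1}1$ belongs to $X$. Given $\psi\in X$ with $\psi\ge1$, set
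$$y_a=v_0-\frac1{1+\psi},\qquad y_b=v_0+\frac1\psi.$$
Then $F'(v_0)=1=-B(v_0)$, so $w_{\mu_0}=v_0$. The first iterate satisfies
$$w^1-y_a=\frac1{1+\psi}-(1-\sigma)v_q,\qquad q=\sigma\big(\psi^2+(1+\psi)^2\big). \tag{20}$$

First consider $\psi=1$, and put $v=v_{5\sigma}$. The function $e=(G+\varepsilon I)1=t+\varepsilon$ satisfies $(Me,e)=2$ and $\frac14\le\|e\|^2\le4$. In particular, $(Ke,e)<0$. The Cauchy–Schwarz inequality for the form of $M+5\sigma$ gives
$$\tfrac14\le(1,e)^2\le(1,v)\,\big((M+5\sigma)e,e\big)\le22\,(1,v).$$
Hence $v(t_0)\ge1/88$ at some $t_0$, and
$$1-(Kv)(t_0)=(\lambda+5\sigma)v(t_0)>\lambda/88.$$

Now choose $\psi$ with $1\le\psi\le1/\varepsilon$, $\psi(t_0)=1/\varepsilon$, and $\psi=1$ outside a short interval around $t_0$. As the interval shrinks, $(M+q)(v_q-v)=(5\sigma-q)v$ tends to zero in $L^2(Q)$. By Lemma 3.2 with $r=2$, we get $v_q\to v$ in $L^2(Q)$ and $Kv_q\to Kv$ uniformly. Since $q(t_0)\le5\lambda$, a sufficiently short interval gives
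$$v_q(t_0)=\frac{1-(Kv_q)(t_0)}{\lambda+q(t_0)}>\frac1{528}.$$
By (20), $(w^1-y_a)(t_0)<10^{-7}-10^{-4}/528<0$. By continuity, $w^1$ is infeasible on a set of positive measure.

On the other hand, $\|v_q\|\le1/(5\sigma)<1/4$. If the interval has length at most $1/2$, then $v_q<1/2$ at some point where $\psi=1$, and $w^1-y_a$ is positive there. The continuous function $w^1-y_a$ therefore has a zero. Hence $B(w^1)$, and with it $H(w^1;\mu_2)$, is not in $L^\infty(Q)$. □
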